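\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}
\newcommand\R{\mathbf{R}}
\newcommand\E{\mathrm{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Optimal separation for recovery of a mixture of Gaussians by sum-of-norms clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sum-of-norms clustering partitions $n$ points in $\R^d$ by solving a convex program. Jiang, Vavasis and Zhai gave a sufficient condition under which, as $n\to\infty$, it correctly groups the samples of a Gaussian mixture that lie within $\theta$ standard deviations of the means. We replace that condition by matching necessary and sufficient ones. For arbitrary means, weights and spherical variances, we locate both ends of the range of successful regularization parameters. The relative error vanishes as the signal-to-noise ratio grows, uniformly in all other parameters. This determines the separation of the means that the method needs. For $K$ equally weighted components of variance $\sigma^2$ and $\theta\ge1$, it is $(\theta+\sqrt d)\,\sigma K^{1-1/d}$ up to absolute constants, whereas the earlier bound is linear in $K$. We also find the exact leading constant as $d\to\infty$ and as $K\to\infty$. The second constant involves the sphere packing density of $\R^d$, and its proof rests on an isoperimetric inequality for sum-of-norms clustering.
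\end{abstract}

\section{Introduction}

The goal of clustering is to divide points $a_1,\ldots,a_n\in\R^d$ into groups of nearby points. A convex formulation of this task, due to Pelckmans et al.\ \cite{pelckmans}, Hocking et al.\ \cite{hocking} and Lindsten et al.\ \cite{lindsten}, is
\begin{equation}
\min_{x_1,\ldots,x_n\in\R^d}\ \frac12\sum_{i=1}^n\norm{x_i-a_i}^2+\lambda\sum_{i<j}\norm{x_i-x_j}.
\label{eq:son}
\end{equation}
Two points share a cluster when their optimal $x_i$ agree. All norms are Euclidean, $B(c,r)$ denotes a closed ball, and we use the rescaled parameter $t=\lambda n$.

We take the $a_i$ to be independent samples from
\[
P=\sum_{m=1}^K w_mN_m,\qquad N_m=N(\mu_m,\sigma_m^2I),
\]
where $K\ge2$, the $w_m$ and $\sigma_m$ are positive, and $\Delta=\min_{m\ne j}\norm{\mu_m-\mu_j}>0$. Panahi et al.\ \cite{panahi} showed that \eqref{eq:son} labels every sample correctly if $\Delta$ grows polylogarithmically with $n$; see Sun et al.\ \cite{sun} for further results on perfect recovery. For a fixed mixture and $n\to\infty$, perfect recovery is impossible. Jiang, Vavasis and Zhai \cite{jvz} therefore considered, for a given $\theta>0$, the \emph{cores} $V_m=B(\mu_m,\theta\sigma_m)$. We say that the cores are \emph{recovered} if the samples in each core lie in one cluster and these $K$ clusters are distinct. Let $F(r)=\Pr(\norm g\le r)$ for $g\sim N(0,I_d)$. The main theorem of \cite{jvz} gives recovery, with exponentially small failure probability, when
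\begin{equation}
\frac{2\theta}{F(\theta)}\max_m\frac{\sigma_m}{w_m}<t<\frac\Delta2 .
\label{eq:jvz}
\end{equation}
For equal weights and variances, this requires $\Delta$ to be at least of order $(\theta+\sqrt d)\sigma K$.

We know of no later improvement of \eqref{eq:jvz} in general dimension, and of no converse. Radchenko and Mukherjee \cite{radchenko} described the large-sample behavior of \eqref{eq:son} for $d=1$. Nguyen and Mamitsuka \cite{nguyen} showed that clusters lie in disjoint balls. Dunlap and Mourrat \cite{dm} extended \eqref{eq:son} to measures, characterized its solution, and showed that it can fail to separate two disjoint balls. Their convergence theorem for the successful range of $t$ assumes bounded support and a density bounded below, so it does not cover Gaussian components.

The purpose of this paper is to find the true range of $t$ and the true separation. Theorem~\ref{thm:main} in Section~\ref{sec:mixture} shows that the range is
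\[
\ell_d(\theta)\max_m\frac{\sigma_m}{w_m}<t<\Lambda,
\]
up to a relative error that depends only on the signal-to-noise ratio. Here $\ell_d(\theta)$ equals $\theta/F(\theta)$ above a critical radius and is constant below it. The number $\Lambda\ge\Delta$ is the parameter at which two means first merge when the method is run on the $K$ weighted means alone. Theorem~\ref{thm:sep} in Section~\ref{sec:sep} deduces the least separation $\Delta^*$ that guarantees recovery, for all weights and variances. For equal weights and variances it gives
\[
\Delta^*\asymp(\theta+\sqrt d)\,\sigma K^{1-1/d}\quad(\theta\ge1),
\qquad
\Delta^*\sim\frac{2\phi_d^{1/d}}{\kappa_d}\,\ell_d(\theta)\,\sigma K^{1-1/d}\quad(d\ge2,\ K\to\infty).
\]
In the second formula, $\phi_d$ is the optimal sphere packing density and $\kappa_d$ is the parameter at which the uniform distribution on the unit ball becomes a single cluster. Constants implied by $\asymp$ and $O(\cdot)$ are absolute throughout.

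Our starting point is the cluster characterization of Chiquet et al.\ \cite{chiquet}, in the form for measures developed in \cite{dm}. We reprove it in Section~\ref{sec:char} and apply it to one Gaussian in Section~\ref{sec:single}. The main difficulty is that the tails of arbitrarily many components can enter a cluster. Lemma~\ref{lem:key} controls them with no dependence on $d$, $K$ or the weights.

\section{Cluster characterization theorem}
\label{sec:char}

Define the \emph{cohesion radius} $\varrho(X)$ of a square-integrable random vector $X$ as the least $r\in[0,\infty]$ such that
\begin{equation}
\E\ip{X-\E X}{U}\le\frac r2\,\E\norm{U-U'}
\label{eq:rho}
\end{equation}
for all square-integrable $U$ on the same probability space. A prime denotes an independent copy. Replacing $U$ by $\E[U\mid X]$ preserves the left side and does not increase the right side. It therefore suffices to test $U=u(X)$, and $\varrho(X)$ depends only on the law of $X$.

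For a finite measure $\nu$ of mass $|\nu|>0$, let $\varrho(\nu)$ be the cohesion radius of $\nu/|\nu|$. Following \cite{dm}, where $\varrho(\nu)/|\nu|$ is denoted $\lambda_1(\nu)$, we call $\nu$ \emph{$t$-cohesive} if $\varrho(\nu)\le t|\nu|$. This holds whenever there are a point $c$ and a function $z$ such that, almost everywhere,
\begin{equation}
x-c=\int z(x,y)\,d\nu(y),\qquad z(x,y)=-z(y,x),\qquad\norm{z(x,y)}\le t.
\label{eq:cert}
\end{equation}
Indeed, integration shows that $c$ is the centroid of $\nu$, and pairing with $u(x)$ and symmetrizing gives \eqref{eq:rho}.

The following lemma collects the properties of $\varrho$ that we need. Parts (a) and (c) are variants of stability estimates in \cite{dm}.

\begin{lemma}
\label{lem:rho}
(a) $\varrho(X)$ is at most the diameter of the support of $X$. If $\norm{X-Y}\le h$ almost surely, then $\varrho(Y)\le\varrho(X)+2h$.

(b) $\varrho(\E[X\mid L])\le\varrho(X)$ for any random variable $L$.

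(c) Conditioning on an event of probability $1-\alpha>0$ multiplies $\varrho(X)$ by at most $1+\alpha$.

(d) If $\varrho(X)\le r$ with $0<r<\infty$, and $0<h<1$, then $\Pr(\norm{X-\E X}\ge(1-h)r)\le4h$.

(e) $\E\norm{X-X'}^2\le\varrho(X)\,\E\norm{X-X'}$. In particular $2\E\norm{X-\E X}^2\le\varrho(X)^2$.
\end{lemma}

\begin{proof}
(a) Take $z(x,y)=x-y$ in \eqref{eq:cert}, as in \cite{jvz}. The second claim follows because $\varrho$ is subadditive.

(b) Apply \eqref{eq:rho} to $\E[U\mid L]$ and use Jensen's inequality.

(c) Let $\E_A$ denote expectation given the event $A$. It suffices to test $U$ with $\E_AU=0$, extended by zero outside $A$. Then $\E_A\norm U\le\E_A\norm{U-U'}$, so
\[
\E\norm{U-U'}=(1-\alpha)^2\E_A\norm{U-U'}+2\alpha(1-\alpha)\E_A\norm U\le(1-\alpha)(1+\alpha)\E_A\norm{U-U'}.
\]
The left side of \eqref{eq:rho} equals $(1-\alpha)\E_A\ip{X-\E_AX}{U}$.

(d) Let $s$ be the probability in question. Let $U$ be the unit vector along $X-\E X$ on that event, and zero elsewhere. Two i.i.d.\ unit vectors have mean squared distance at most $2$. Hence \eqref{eq:rho} gives $s(1-h)\le s(1-s)+s^2/\sqrt2$, and so $s\le h/(1-1/\sqrt2)\le4h$.

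(e) Take $U=X$, and then use the Cauchy--Schwarz inequality.
\end{proof}

Let $Q$ be a probability measure with finite second moment, and let $t>0$. The strongly convex problem
\begin{equation}
\min_{u\in L^2(Q)}\ \frac12\int\norm{u(x)-x}^2dQ(x)+\frac t2\iint\norm{u(x)-u(y)}\,dQ(x)\,dQ(y)
\label{eq:sonQ}
\end{equation}
reduces to \eqref{eq:son} when $Q$ is the empirical measure of the samples. By subdifferential calculus, $u$ is the minimizer if and only if
\begin{equation}
x=u(x)+\int z(x,y)\,dQ(y)\qquad\text{for $Q$-almost every $x$},
\label{eq:kkt}
\end{equation}
for an antisymmetric $z$ such that $z(x,y)$ is a subgradient of $t\norm\cdot$ at $u(x)-u(y)$. Put $\psi(v)=t\int\norm{v-u(y)}\,dQ(y)$. Then \eqref{eq:kkt} gives $x-u(x)\in\partial\psi(u(x))$, so $u$ agrees almost everywhere with the proximal map of $\psi$. We always use this version of $u$, which is defined on all of $\R^d$. A \emph{cluster} of $Q$ at $t$ is a level set of $u$ with positive mass.

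\begin{theorem}
\label{thm:char}
(a) Each cluster is a ball $B=B(c,r)$, where $r=tQ(B)$ and $c$ is the centroid of $Q|_B$. Moreover $\varrho(Q|_B)\le r$.

(b) Each $t$-cohesive measure $\nu\le Q$ is concentrated on one cluster.

(c) If $B(c,r)$ is a cluster, then $tQ(B(c,R))\le2R$ for all $R\ge r$.

(d) Let $B_1,\ldots,B_k$, $k\ge2$, be distinct clusters with centers $c_j$, and let $0<q_j\le Q(B_j)$. Then $\sum_jq_j\delta_{c_j}$ is not $t$-cohesive.
\end{theorem}

\noindent{\bf Note}: Parts (a), (b) and (d) are essentially contained in \cite{chiquet,jvz,dm,nguyen}, for finite or compact support. We include a proof because we also need Gaussian $Q$.

\begin{proof}
(a) The level set $\{u=v\}$ equals $v+\partial\psi(v)$. This is the ball with radius $tQ(u=v)$ and center
\begin{equation}
c=v+t\int_{u(y)\ne v}\frac{v-u(y)}{\norm{v-u(y)}}\,dQ(y).
\label{eq:center}
\end{equation}
Subtracting \eqref{eq:center} from \eqref{eq:kkt} gives \eqref{eq:cert} for $\nu=Q|_B$.

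(b) Let $\bar u$ be the $\nu$-average of $u$, and let $\chi(v)=t\int\norm{v-u}\,d(Q-\nu)$. Write \eqref{eq:kkt} as $x=u(x)+\int z(x,y)\,d\nu(y)+\xi(x)$, where $\xi(x)\in\partial\chi(u(x))$. Then
\[
\int\ip{x}{u-\bar u}\,d\nu=\int\norm{u-\bar u}^2d\nu+\frac t2\iint\norm{u(x)-u(y)}\,d\nu\,d\nu+\int\ip{\xi}{u-\bar u}\,d\nu .
\]
The last term is at least $\int(\chi(u)-\chi(\bar u))\,d\nu\ge0$. By cohesion, the left side is at most the middle term on the right. Hence $u=\bar u$ $\nu$-almost everywhere.

(c) Otherwise $Q|_{B(c,R)}$ is $t$-cohesive by Lemma~\ref{lem:rho}(a). By (b) it is concentrated on $B(c,r)$, so $tQ(B(c,R))=r\le R$, a contradiction.

(d) Replace each $Q|_{B_j}$ by $Q(B_j)\delta_{c_j}$. By \eqref{eq:center}, the same $u$ satisfies \eqref{eq:kkt} for the new measure. The values $u(c_j)$ are distinct, so the claim follows from (b).
\end{proof}

\section{A single Gaussian}
\label{sec:single}

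Let $\gamma=N(0,I_d)$ and $H(r)=r/F(r)$. Define the \emph{critical radius} $\theta_d$ as the infimum of the radii of all clusters of $\gamma$, over all $t$, and set
\[
\ell_d(\theta)=H(\max\{\theta,\theta_d\}).
\]
The next result shows that $\ell_d(\theta)$ is the exact threshold at which the core of $\gamma$ becomes part of a single cluster.

\begin{proposition}
\label{prop:single}
(a) If $R>\theta_d$, then $\gamma|_{B(0,R)}$ is $H(R)$-cohesive.

(b) If $\gamma|_{B(0,\theta)}\le\nu\le\gamma$ and $\nu$ is $t$-cohesive, then $t\ge\ell_d(\theta)$.

(c) $(\theta+\sqrt d)/3\le\ell_d(\theta)\le\min\{2H(\theta),\,6(\theta+\sqrt d)\}$.

(d) $\theta_1=0$, and $\theta_d\sim\sqrt{2d}$ as $d\to\infty$.
\end{proposition}

\begin{proof}
The derivative of $F-rF'$ is $-rF''$, which is negative for $0<r<\sqrt{d-1}$ and positive for $r>\sqrt{d-1}$. Also $F-rF'$ tends to $0$ at $0$ and to $1$ at $\infty$. So there is an $r_0\ge\sqrt{d-1}$ such that $H$ strictly decreases before $r_0$ and strictly increases after it. For $d=1$ we have $r_0=0$.

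If $c\ne0$, reflection in the hyperplane through $c$ orthogonal to $c$ shows that $\int_{B(c,r)}\ip{x-c}{c}\,d\gamma<0$. By Theorem~\ref{thm:char}(a), every cluster of $\gamma$ at $t$ is therefore a ball $B(0,r)$ with $H(r)=t$.

Take such a cluster, with its function $z$ from \eqref{eq:cert}, and let $R>r$. Extend $z$ by
\begin{equation}
z(x,y)=-z(y,x)=\frac{x}{F(\norm x)}\qquad\text{when }\max\{r,\norm y\}<\norm x\le R .
\label{eq:extend}
\end{equation}
The function $y/F(\norm y)$ integrates to zero over every centered annulus, so $\int_{B(0,R)}z(x,y)\,d\gamma(y)=x$ on $B(0,R)$. Thus $\gamma|_{B(0,R)}$ is cohesive with parameter $\max_{[r,R]}H$. If $r<r_0$, the choice $R=r_0$ contradicts Theorem~\ref{thm:char}(b). Hence $\theta_d\ge r_0$ and the maximum equals $H(R)$, which proves (a).

In (b), $\nu$ is concentrated on a cluster $B(0,r)$ with $r\ge\max\{\theta,\theta_d\}$. Therefore $t=H(r)\ge\ell_d(\theta)$.

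By (b) and Lemma~\ref{lem:rho}(a), $\ell_d(\theta)\le2H(s)$ for every $s\ge\theta$. The upper bounds in (c) follow from the choices $s=\theta$ and $s=\max\{\theta,\sqrt{2d}\}$, since $F(\sqrt{2d})\ge1/2$ by Markov's inequality. The lower bound follows from $\ell_d(\theta)\ge\max\{\theta,\sqrt{d-1}\}$ and $\ell_1(\theta)\ge\sqrt{\pi/2}$.

For $d=1$, formula \eqref{eq:extend} with $r=0$ shows that $\gamma|_{B(0,R)}$ is $H(R)$-cohesive for every $R>0$. So there is a cluster at $t=H(R)$, its radius is $R$, and $\theta_1=0$.

Now let $d\to\infty$ and $g\sim\gamma$. Every cluster radius $r$ satisfies $F(r)\ge F(\sqrt{d-1})\to1/2$. Since $\norm g^2/d\to1$ in probability, Lemma~\ref{lem:rho}(e) gives $r^2\ge(2-o(1))d$. For the reverse bound, let $\Omega$ be uniform on the unit sphere. Taking $z(x,y)$ proportional to $(x-y)/\norm{x-y}$ gives $\varrho(\Omega)\le2/\E\norm{\Omega-\Omega'}\to\sqrt2$, a value computed in \cite{dm}. The shell $|\norm x-\sqrt d|\le d^{1/4}$ has $\gamma$-mass $1-o(1)$. By Lemma~\ref{lem:rho}(a), the restriction of $\gamma$ to it is $t$-cohesive for some $t=(1+o(1))\sqrt{2d}$. There is a cluster at this $t$, and its radius is at most $t$.
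\end{proof}

\section{Mixture of Gaussians}
\label{sec:mixture}

We now turn to the main result. The lower threshold is
\[
T=\ell_d(\theta)\max_m\frac{\sigma_m}{w_m}.
\]
The upper threshold $\Lambda$ is the least $t$ at which two means share a cluster of $\sum_mw_m\delta_{\mu_m}$. Write $w_A=\sum_{m\in A}w_m$. By Theorem~\ref{thm:char}(a,b),
\begin{equation}
\Lambda=\min_{|A|\ge2}\ \frac1{w_A}\,\varrho\Big(\sum_{m\in A}w_m\delta_{\mu_m}\Big).
\label{eq:Lambda}
\end{equation}
Lemma~\ref{lem:rho}(e,a) then gives
\begin{equation}
\Delta\le\Lambda\le\frac{\operatorname{diam}\{\mu_m:m\in A\}}{w_A}\qquad\text{whenever }|A|\ge2.
\label{eq:Lambdabounds}
\end{equation}
Define the signal-to-noise ratio by
\[
S=\min_{m\ne j}\frac{\norm{\mu_m-\mu_j}}{\sigma_m+\sigma_j}\quad\text{if }d\ge2,
\qquad
S=\frac{\Delta}{2\sigma_{\max}}\quad\text{if }d=1.
\]
In both cases $S\ge\Delta/(2\sigma_{\max})$, and $S\sigma_j\le\norm{\mu_j-\mu_k}$ for $j\ne k$.

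\begin{theorem}
\label{thm:main}
There are absolute constants $C$ and $S_0$ such that, with $\epsilon=\epsilon(S)=C\sqrt{\log S}/S$, each of the following holds except with probability exponentially small in $n$. The exponential rate may depend on $P$, on $\theta$ and, in (a) and (b), on $t$.

(a) If $t>T$, the samples in each core lie in a single cluster. The clusters of $V_m$ and $V_j$ are distinct if also $t<\norm{\mu_m-\mu_j}/2$.

(b) Sufficient condition: if $S\ge S_0$ and $T<t<(1-\epsilon)\Lambda$, the cores are recovered.

(c) Necessary condition: if $S\ge S_0$, every $t$ at which the cores are recovered satisfies
\[
(1-\epsilon)T<t<(1+\epsilon)\Lambda .
\]
\end{theorem}

\noindent{\bf Note}: Part (a) already contains \eqref{eq:jvz}, by Proposition~\ref{prop:single}(c), and it halves the lower end when $\theta\ge\theta_d$. Part (c) holds for all $t$ simultaneously, so it also covers a parameter chosen from the data. For $d\ge2$, two cores overlap if $S<\theta$. The hypothesis on $S$ therefore excludes no recoverable mixture once $\theta\ge S_0$.

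\medskip
The proof uses two lemmas. Call a ball $B=B(c,r)$ with $r>0$ \emph{$t$-admissible} if $r=tP(B)$, the centroid of $P|_B$ is $c$, $\varrho(P|_B)\le r$, and
\begin{equation}
tP(B(c,R))\le2R\qquad\text{for all }R\ge r.
\label{eq:growth}
\end{equation}
The first lemma passes between samples and $P$. Convergence of balls means convergence of their centers and radii.

\begin{lemma}
\label{lem:limit}
Let $Q_n$ be finitely supported probability measures converging weakly to $P$, and let $t_n\to t<\infty$.

(a) If clusters $B_n$ of $Q_n$ at $t_n$ converge to a ball $B$ of positive radius, then $B$ is $t$-admissible.

(b) Suppose $\nu\le P$ and $\varrho(\nu)<t|\nu|$. Then any compact subset of the interior of the support of $\nu$ lies, for all large $n$, in one cluster of $Q_n$ at $t_n$.
\end{lemma}

\begin{proof}
(a) Spheres are $P$-null, so $Q_n|_{B_n}\to P|_B$ weakly, with uniformly bounded supports. The conclusions of Theorem~\ref{thm:char}(a,c) therefore pass to the limit. For the bound on $\varrho$, it suffices to test \eqref{eq:rho} on bounded continuous functions, since they are dense in $L^2(P|_B)$.

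(b) By Skorokhod's theorem, take $X_n\sim Q_n$ and $X\sim P$ with $X_n\to X$ almost surely. Using an independent uniform variable, construct an event $A$ with $\Pr(A,\,X\in\cdot)=\nu$. Choose $h_n\to0$ such that $\Pr(\norm{X_n-X}>h_n)\to0$, and put
\[
\nu_n=\Pr(A,\ \norm{X_n-X}\le h_n,\ X_n\in\cdot)\le Q_n .
\]
Then $\nu_n\to\nu$ weakly, and $\varrho(\nu_n)\le(1+o(1))\varrho(\nu)+2h_n$ by Lemma~\ref{lem:rho}(c,a). For large $n$, the measure $\nu_n$ is thus $t_n$-cohesive, and so is concentrated on a cluster $B_n$. The distance from each point of the support of $\nu$ to $B_n$ tends to zero. An interior point of the support lies in the interior of a simplex with vertices in the support. Since $B_n$ is convex, it eventually contains a fixed neighborhood of that point. Compactness finishes the proof.
\end{proof}

The second lemma says that, for $t$ below $\Lambda$, a cluster containing a mean consists almost entirely of that one component. Put
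\[
\eta=\frac{6\sqrt{\log S}}S,\qquad\alpha=\frac{60}S,\qquad\beta=\alpha+4\eta=O(\eta).
\]
We take $S_0$ large enough that $\beta\le1/100$ for $S\ge S_0$. Once $C$ is chosen, we enlarge $S_0$ so that also $\epsilon\le1/8$.

\begin{lemma}
\label{lem:key}
Let $S\ge S_0$ and let $B=B(c,r)$ be $t$-admissible.

(a) If $B$ contains two of the means, then $\Lambda\le(1+O(\eta))t$.

(b) If $\mu_m$ is the only mean in $B$, then $w_mN_m(B)\ge(1-\beta)P(B)$.

(c) There is an absolute constant $C_1$ such that, if $\mu_m$ is the only mean in $B$ and $d\ge C_1\log S$, then $N_m(B)\ge1-1/S$.
\end{lemma}

\begin{proof}
Let $X$ be a sample from $P$ and $L$ its component label, both conditioned on $X\in B$. Let $b_j=\E[X\mid L=j]\in B$. Then $\E b_L=c$, and $\varrho(b_L)\le r$ by Lemma~\ref{lem:rho}(b). Call $j$ \emph{stray} if $\norm{b_j-\mu_j}>\eta r$ and $B$ contains a mean other than $\mu_j$. We first prove that
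\begin{equation}
\Pr(L\text{ is stray})\le\alpha .
\label{eq:stray}
\end{equation}

\underline{Proof of \eqref{eq:stray}.}
Jensen's inequality gives $N_j(B)e^{\ip y{b_j-\mu_j}}\le e^{\sigma_j^2\norm y^2/2}$ for every $y\in\R^d$. Optimizing over $y$, we get
\begin{equation}
N_j(B)\le\exp\big(-\norm{b_j-\mu_j}^2/(2\sigma_j^2)\big).
\label{eq:centroid}
\end{equation}
If $j$ is stray and $\mu_k\in B$ with $k\ne j$, then
\[
S\sigma_j\le\norm{\mu_j-\mu_k}\le\norm{b_j-\mu_j}+2r\le3\norm{b_j-\mu_j}/\eta .
\]
Hence $N_j(B)\le e^{-\eta^2S^2/18}=S^{-2}$ for stray $j$.

To sum over $j$ we need a second bound, one that decays with distance. Let $D_j=\norm{\mu_j-c}$, $R_j^2=D_j^2+d\sigma_j^2$ and $q=1+2\sigma_j^2/r^2$. Then
\[
N_j(B)\le e\int e^{-\norm{x-c}^2/r^2}dN_j(x)=e\,q^{-d/2}e^{-D_j^2/(qr^2)}\le\frac{e}{q^{d/2}+q^{d/2-1}D_j^2/r^2}.
\]
For $d\ge2$ this is at most $er^2/R_j^2$, by Bernoulli's inequality. For $d=1$ it is at most $e\sqrt q\,r^2/R_j^2$. Set $\hat r=r$ if $d\ge2$, and $\hat r=\max\{r,\sigma_{\max}\}$ if $d=1$. In both cases $N_j(B)\le5r\hat r/R_j^2$. It follows that
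\begin{equation}
N_j(B)\le\frac{5r}{\hat r}\min\Big\{\frac1{S^2},\frac{\hat r^2}{R_j^2}\Big\}\qquad\text{for stray $j$}.
\label{eq:min}
\end{equation}
Indeed, if $\hat r=r$, this combines the two bounds. If $\hat r>r$, then $d=1$ and $R_j\ge\Delta-r\ge S\hat r$, so the minimum is its second entry.

If $R_j\le R$, Markov's inequality gives $N_j(B(c,\sqrt2R))\ge1/2$. By \eqref{eq:growth},
\[
\sum_{j:\,R_j\le R}w_j\le2P(B(c,\sqrt2R))\le\frac{6R}t\qquad\text{for }R\ge r.
\]
Therefore
\[
\sum_jw_j\min\Big\{\frac1{S^2},\frac{\hat r^2}{R_j^2}\Big\}=\int_0^{S^{-2}}\sum_{j:\,R_j\le\hat r/\sqrt s}w_j\ ds\le\frac{12\hat r}{tS}.
\]
With \eqref{eq:min}, the stray components put total mass at most $60r/(tS)=\alpha P(B)$ in $B$. This is \eqref{eq:stray}.

\underline{Proof of (a).}
Let $J=\{j:\norm{b_j-\mu_j}\le\eta r\}$. Every index outside $J$ is stray, so $\nu=\sum_{j\in J}w_jN_j(B)\delta_{\mu_j}$ has mass at least $(1-\alpha)r/t$. Condition $b_L$ on $L\in J$, and then move each $b_j$ to $\mu_j$. Lemma~\ref{lem:rho}(c,a) gives $\varrho(\nu)\le(1+\alpha+2\eta)r$. If $|J|\ge2$, Theorem~\ref{thm:char}(b) applied to the weighted means gives
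\[
\Lambda\le\frac{1+\alpha+2\eta}{1-\alpha}\,t .
\]
If $J=\{j\}$, then $\norm{b_j-c}\le2\alpha r$ and $w_j\ge(1-\alpha)r/t$. Some other mean $\mu_k$ lies in $B$, and $\norm{\mu_k-\mu_j}\le(1+2\alpha+\eta)r$. Now apply \eqref{eq:Lambdabounds} with $A=\{j,k\}$.

\underline{Proof of (b).}
If $j\ne m$ is not stray, then $\norm{b_j-c}\ge\norm{\mu_j-c}-\eta r\ge(1-\eta)r$. By Lemma~\ref{lem:rho}(d) applied to $b_L$, such labels have total probability at most $4\eta$. Together with \eqref{eq:stray}, this gives $\Pr(L\ne m)\le\beta$.

\underline{Proof of (c).}
Rescale so that $\sigma_m=1$, and let $f(s)=N_m(B(c,s))$. Lemma~\ref{lem:rho}(d) gives $\Pr(\norm{X-c}<0.9r)\ge0.6$. By (b), $w_mf(0.9r)\ge(0.6-\beta)P(B)$, so
\begin{equation}
f(0.9r)\ge f(r)/2 .
\label{eq:half}
\end{equation}
In polar coordinates about $c$ we have $f(s)=\int_0^sv^{d-1}e^{-v^2/2}p(v)\,dv$. Here $p(v)$ is a constant multiple of the average of $\cosh(v\ip{\omega}{c-\mu_m})$ over unit vectors $\omega$, and so is nondecreasing. A change of variables gives
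\[
f(0.9r)\le0.9^de^{0.095r^2}f(r)\le e^{(r^2-d)/10}f(r).
\]
Thus \eqref{eq:half} forces $r^2\ge d-7$. In particular $r\ge10$ if $C_1$ is large.

Write $f(0.9r)=\Phi(a)$, where $\Phi$ is the standard normal distribution function. The Gaussian isoperimetric inequality \cite{borell} states that the $h$-neighborhood of a set of standard Gaussian measure $\Phi(a)$ has measure at least $\Phi(a+h)$. Hence
\[
2\Phi(a)\ge f(r)\ge\Phi(a+r/10)\ge\Phi(a+1).
\]
If $a\le-1$, log-concavity of $\Phi$ would give $\Phi(a+1)/\Phi(a)\ge\Phi(0)/\Phi(-1)>2$. So $a>-1$, and $f(r)\ge\Phi(\sqrt{d-7}/10-1)\ge1-1/S$ for large $C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that each assertion holds for every finitely supported probability measure in some weak neighborhood of $P$, with its atoms in the role of the samples. Such a neighborhood contains one defined by finitely many bounded continuous functions. By Hoeffding's inequality, the empirical measure lies in it except with exponentially small probability. Weak convergence is metrizable, so it is enough to consider an arbitrary sequence $Q_n\to P$.

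\underline{Proof of (a) and (b).}
Fix $m$. Since $t>T$, there is an $R>\max\{\theta,\theta_d\}$ with $\sigma_mH(R)/w_m<t$. By Proposition~\ref{prop:single}(a), Lemma~\ref{lem:limit}(b) applies to $\nu=w_mN_m|_{B(\mu_m,R\sigma_m)}$. So $V_m$ lies in one cluster of $Q_n$ for all large $n$.

Suppose that $V_m$ and $V_j$, $j\ne m$, lie in the same cluster for infinitely many $n$. These clusters have radius at most $t$. A subsequence therefore converges to a $t$-admissible ball that contains $\mu_m$ and $\mu_j$. This gives $\norm{\mu_m-\mu_j}\le2t$, which proves (a). If $S\ge S_0$, Lemma~\ref{lem:key}(a) gives $\Lambda\le(1+O(\eta))t$, which proves (b) for large $C$.

\underline{Proof of (c).}
Suppose that the cores are recovered for $Q_n$ at $t_n$. The $t_n$ are bounded. Otherwise, by Lemma~\ref{lem:rho}(a), the restriction of $Q_n$ to a fixed ball containing all the cores would be $t_n$-cohesive for some large $n$. Pass to a subsequence along which $t_n\to t$ and the cluster $B_{m,n}$ of each core converges to a ball $B_m=B(c_m,r_m)$. It suffices to prove
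\[
(1-O(\eta))T\le t\le(1+O(\eta))\Lambda .
\]

Since $P$ has full support, every open ball contains atoms of $Q_n$ for large $n$. Hence $V_m\subseteq B_m$, and $B_m$ is $t$-admissible. For the same reason $\mu_j\notin B_m$ when $j\ne m$: otherwise the interiors of $B_m$ and $V_j$ would meet, and $B_{m,n}$ would eventually contain an atom in $V_j$.

By Lemma~\ref{lem:key}(b) and Lemma~\ref{lem:rho}(c), the measure $w_mN_m|_{B_m}$ has mass at least $(1-\beta)r_m/t$ and cohesion radius at most $(1+\beta)r_m$. Proposition~\ref{prop:single}(b), after rescaling, gives
\[
\frac{1+\beta}{1-\beta}\,t\ge\ell_d(\theta)\frac{\sigma_m}{w_m}\qquad\text{for every $m$}.
\]
This is the lower bound on $t$.

For the upper bound, assume $t>\Lambda$. Let $A$, $|A|\ge2$, index the means in a cluster of $\sum_mw_m\delta_{\mu_m}$ at parameter $\Lambda$. By Theorem~\ref{thm:char}(a), these weighted means have cohesion radius at most $\Lambda w_A$ and lie in a ball of radius $\Lambda w_A$. In particular,
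\begin{equation}
\sigma_j\le2\Lambda w_A/S\qquad\text{for }j\in A.
\label{eq:sigmaA}
\end{equation}

First suppose $d<C_1\log S$. Let $s=\sqrt d+\sqrt{2\log S}=O(\sqrt{\log S})$. Gaussian concentration gives $F(s)\ge1-1/S$. The measure $\nu=\sum_{j\in A}w_jN_j|_{B(\mu_j,s\sigma_j)}\le P$ has mass $F(s)w_A$. By Lemma~\ref{lem:rho}(a) and \eqref{eq:sigmaA}, $\varrho(\nu)\le(1+4s/S)\Lambda w_A$. If $\varrho(\nu)<t|\nu|$, Lemma~\ref{lem:limit}(b) would put atoms from two different cores in one cluster. Hence $t\le(1+4s/S)\Lambda/F(s)=(1+O(\eta))\Lambda$.

Now suppose $d\ge C_1\log S$. For $j\in A$, let $b_j$ be the centroid of $N_j|_{B_j}$. Lemma~\ref{lem:key}(c) gives $N_j(B_j)\ge1-1/S$, so $\norm{b_j-\mu_j}\le\sigma_j$ by \eqref{eq:centroid}. Lemma~\ref{lem:key}(b) gives $\norm{b_j-c_j}\le2\beta r_j$ and $r_j\le tw_j/(1-\beta)\le2tw_A$. With \eqref{eq:sigmaA}, we obtain
\[
\norm{c_j-\mu_j}\le(4\beta+2/S)\,tw_A .
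\]
For large $n$ we have $Q_n(B_{j,n})\ge(1-2/S)w_j$. Apply Theorem~\ref{thm:char}(d) to the clusters $B_{j,n}$, $j\in A$, with $q_j=(1-2/S)w_j$. Using Lemma~\ref{lem:rho}(a) and letting $n\to\infty$, we get
\[
t(1-2/S)w_A\le\Lambda w_A+2(4\beta+2/S)\,tw_A .
\]
Again $t\le(1+O(\eta))\Lambda$.
\end{proof}

\section{Optimal separation}
\label{sec:sep}

We now express Theorem~\ref{thm:main} as a condition on $\Delta$ alone. Fix $d$, $K$, $\theta$, the weights and the variances. Call a placement of the means \emph{recoverable} if, for some $t$, the probability that the cores are recovered tends to $1$. Let $\Delta^*$ be the supremum of $\Delta$ over placements that are not recoverable. Thus $\Delta>\Delta^*$ is the best possible separation hypothesis.

Let $W_k$ be the sum of the $k$ largest weights. Let $\omega_d$ be the volume of the unit ball, and let $\kappa_d\in[1,2]$ be the cohesion radius of the uniform distribution on it; this constant is estimated in \cite{dm}. Let $\mathcal N(h)$ be the largest number of points with pairwise distances at least $2$ in a cube of side $h$. The sphere packing density is $\phi_d=\lim_{h\to\infty}\omega_d\mathcal N(h)/h^d$.

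\begin{theorem}
\label{thm:sep}
(a) For all $d$, $K$, weights and variances, and all $\theta\ge1$,
\[
\Delta^*\asymp(\theta+\sqrt d)\cdot\max_m\frac{\sigma_m}{w_m}\cdot\max_{1\le k\le K}\frac{W_k}{k^{1/d}} .
\]

(b) If $d\to\infty$ and $\log K=o(d)$, then, uniformly in $\theta$, the weights and the variances,
\[
\Delta^*\sim\max\{\theta,\sqrt{2d}\}\,\max_m\frac{\sigma_m}{w_m}.
\]

(c) Fix $d\ge2$ and $\theta>0$, and let $w_m=1/K$ and $\sigma_m=\sigma$. As $K\to\infty$,
\[
\Delta^*\sim\frac{2\phi_d^{1/d}}{\kappa_d}\,\ell_d(\theta)\,\sigma K^{1-1/d}.
\]
\end{theorem}

Part (c) requires knowing which arrangement of many means merges first. The following isoperimetric inequality shows that a ball is extremal. Its proof adapts Gromov's transport proof of the classical isoperimetric inequality \cite{gromov}, using the Brenier map.

\begin{lemma}
\label{lem:iso}
If a bounded random vector $Y$ has a density at most $1/(\omega_dR^d)$, then $\varrho(Y)\ge\kappa_dR$.
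\end{lemma}

\begin{proof}
By scaling, take $R=1$. Let $Z$ be uniform on the unit ball, let $0<t<\kappa_d$, and let $u$ solve \eqref{eq:sonQ} for the law of $Z$. By uniqueness, the convex function $\psi$ is invariant under orthogonal maps. Its proximal map therefore has the form $u(x)=f(\norm x)x/\norm x$ with $f\ge0$. The vector $U=u(Z)$ has mean zero, and it is not constant, by Theorem~\ref{thm:char}(a). Pairing \eqref{eq:kkt} with $u$ gives
\begin{equation}
\E\ip ZU=\E\norm U^2+\frac t2\E\norm{U-U'}>\frac t2\E\norm{U-U'}.
\label{eq:ZU}
\end{equation}

By Brenier's theorem \cite{brenier}, we may take $Y=\nabla\varphi(Z)$ with $\varphi$ convex. Let $p$ be the density of $Y$. McCann's change of variables theorem \cite{mccann} gives $p(\nabla\varphi)\det D^2\varphi=1/\omega_d$ almost everywhere in the ball, where $D^2\varphi$ is the Alexandrov Hessian. So $\det D^2\varphi\ge1$, and $\operatorname{tr}D^2\varphi\ge d$ by the arithmetic--geometric mean inequality.

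The distributional Laplacian of a convex function dominates $\operatorname{tr}D^2\varphi$. Hence $\varphi(x)-\norm x^2/2$ is subharmonic in the open ball, and its spherical means are nondecreasing. Its radial derivative $\ip{\nabla\varphi(x)-x}{x/\norm x}$ thus has nonnegative average on almost every centered sphere. Since $f\ge0$, we get $\E\ip{Y-Z}U\ge0$. By \eqref{eq:ZU}, inequality \eqref{eq:rho} fails for $Y$ with $r=t$. So $\varrho(Y)>t$ for every $t<\kappa_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $G$ be the supremum of the scale-invariant ratio $\Delta/\Lambda$ over all placements. By \eqref{eq:Lambdabounds}, $G\le1$. Put $S^*=TG/(2\sigma_{\max})$. We claim that, if $S^*\ge2S_0$ and $\epsilon^*=\epsilon(S^*/2)$, then
\begin{equation}
(1-4\epsilon^*)\,TG\le\Delta^*\le\frac{TG}{1-\epsilon^*}.
\label{eq:TG}
\end{equation}
If $\Delta$ exceeds the right side, then $S\ge S^*$ and $(1-\epsilon^*)\Lambda>T$, so Theorem~\ref{thm:main}(b) applies. For the left side, choose a placement with $\Delta/\Lambda\ge(1-\epsilon^*)G$, and scale it so that $\Delta=(1-4\epsilon^*)TG$. Then $S\ge S^*/2$ and $(1+\epsilon^*)\Lambda<(1-\epsilon^*)T$. By Theorem~\ref{thm:main}(c), with probability tending to $1$ no $t$ recovers the cores. This proves \eqref{eq:TG}, and it remains to estimate $G$.

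\underline{Proof of (a).}
Let $\Gamma=\max_kW_kk^{-1/d}$. We show that $\Gamma/2\le G\le4\Gamma$. At parameter $\Lambda$, some $k\ge2$ means lie in a cluster of radius $R$, where $\Delta/2\le R\le\Lambda W_k$. Comparing volumes gives $k\le(1+2R/\Delta)^d\le(4R/\Delta)^d$. Thus $\Delta\le4\Lambda\Gamma$.

Conversely, the unit balls around a maximal $1$-separated subset of $B(0,k^{1/d})$ cover that ball, so the subset has at least $k$ points. For $k\ge2$, put the $k$ heaviest means at such points and spread the others far away. Then $\Delta\ge1$, and $\Lambda\le2k^{1/d}/W_k$ by \eqref{eq:Lambdabounds}. For $k=1$, putting the two heaviest means at the minimum distance gives $G\ge W_2\ge W_1$. So $G\ge\Gamma/2$.

By Proposition~\ref{prop:single}(c), it remains to show that $\Delta^*\asymp TG$. If $S^*\ge2S_0$, this is \eqref{eq:TG}. Suppose $S^*<2S_0$. We have $T\ge\ell_d(\theta)\sigma_{\max}/W_1$ and $G\ge W_1$, so $S^*\ge1/6$ and $TG\asymp\sigma_{\max}$. If $\Delta\ge6S_0TG$, then $S\ge S_0$ and $\Lambda\ge6S_0T$, and the placement is recoverable. On the other hand, two cores overlap if a mean is placed at distance $\sigma_{\max}$ from the mean of the widest component, since $\theta\ge1$. Spreading the other means far away shows that $\Delta^*\ge\sigma_{\max}$.

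\underline{Proof of (b).}
Apply the Johnson--Lindenstrauss lemma \cite{jl} to a regular simplex. When $\log K=o(d)$, it gives $K$ points in $\R^d$ whose pairwise distances agree up to a factor $1+o(1)$. By \eqref{eq:Lambdabounds}, $G\to1$. Also $S^*\ge\ell_d(\theta)/2\to\infty$, and $\ell_d(\theta)\sim\max\{\theta,\sqrt{2d}\}$ by Proposition~\ref{prop:single}(d). Now apply \eqref{eq:TG}.

\underline{Proof of (c).}
For $k\ge2$, let $M_k$ be the infimum of $\varrho(X)$ over $X$ uniform on $k$ points with pairwise distances at least $2$. Lemma~\ref{lem:rho}(e) gives $M_k\ge2$. We claim that
\begin{equation}
M_k\sim\kappa_d(k/\phi_d)^{1/d}\qquad\text{as }k\to\infty .
\label{eq:Mk}
\end{equation}

For the lower bound, tile $\R^d$ by cubes of side $h$, and let $Y$ be uniform on the cube that contains $X$. Then $\norm{X-Y}\le h\sqrt d$, and $Y$ has density at most $\mathcal N(h)/(kh^d)$. Lemmas~\ref{lem:iso} and~\ref{lem:rho}(a) give
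\[
M_k\ge\kappa_d\Big(\frac{kh^d}{\omega_d\mathcal N(h)}\Big)^{1/d}-2h\sqrt d .
\]

For the upper bound, repeat an optimal configuration for the cube of side $h$ with period $h+2$. Divide each period cell into $\mathcal N(h)$ tiles of volume $v=(h+2)^d/\mathcal N(h)$, and assign one tile to each point in the cell. Let $h_1=(h+2)\sqrt d$, and define $R$ by $\omega_dR^d=kv$. At least $k$ tiles meet $B(0,R)$, and they lie in $B(0,R+h_1)$. Condition the uniform distribution on the larger ball on the union of $k$ of these tiles, an event of probability $1-o(1)$. Then send each tile to its point. Lemma~\ref{lem:rho}(c,a) gives
\[
M_k\le(1+o(1))\,\kappa_d(R+h_1)+2h_1 .
\]
Letting $k\to\infty$ and then $h\to\infty$ in the two bounds proves \eqref{eq:Mk}.

For equal weights, \eqref{eq:Lambda} gives
\[
\frac2{M_K}\le G\le\frac2K\max_{2\le k\le K}\frac k{M_k}.
\]
By \eqref{eq:Mk}, $k/M_k$ is asymptotic to a multiple of $k^{1-1/d}$, which increases to infinity. The maximum is therefore asymptotic to $K/M_K$, and $G\sim2\phi_d^{1/d}K^{-1/d}/\kappa_d$. Since $T=\ell_d(\theta)\sigma K$, we have $S^*\to\infty$, and \eqref{eq:TG} completes the proof.
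\end{proof}

For comparison, the best separation obtainable from \eqref{eq:jvz}, even after enlarging the cores, is $4\min_{s\ge\theta}H(s)\cdot\max_m(\sigma_m/w_m)$. This has the order of the first two factors in Theorem~\ref{thm:sep}(a). The third factor is the gain, and it equals $K^{-1/d}$ for equal weights. The growth in $K$ thus drops from linear to $\sqrt K$ in the plane, and it disappears on the line. In the regime of part (b), the coefficient $4\max\{\theta,\sqrt d\}$ is replaced by $\max\{\theta,\sqrt{2d}\}$, which is optimal.

\section{Discussion}

Theorem~\ref{thm:main} splits the recovery problem into two separate questions: when one Gaussian becomes a cluster, and when the weighted means first merge. Its proof uses only that the empirical measure is weakly close to $P$, so the conclusions survive the corruption of a sufficiently small fraction of the samples. The lower bounds show that the factors $\sqrt d$ and $\max_m\sigma_m/w_m$ in \cite{jvz} belong to formulation \eqref{eq:son} itself, and no choice of $\lambda$ removes them.

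Several questions remain. In all our statements $n\to\infty$ first, and the compactness argument gives no explicit sample size. The constants $\theta_d$ and $\kappa_d$ are defined by radial variational problems, for which we have no closed-form solution when $d\ge2$. Finally, for $S<S_0$ we have the sufficient condition of Theorem~\ref{thm:main}(a) and the worst-case order of Theorem~\ref{thm:sep}(a), but not the exact range of $t$ for each mixture.

\end{document}
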